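# A short correctness proof for perfect simulation of locally stable marked point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Lieshout and Stoica (2006) showed that their exact Metropolis–Hastings algorithm stops almost surely and returns an unbiased sample from any hereditary, locally stable marked point process density, provided the cells are small and the proposal probabilities are suitably chosen. Their proof uses a general theorem on dominated coupling from the past, small sets and a drift condition. An elementary proof is given here under the same assumptions. It consists of one balance equation, the recurrence of a countable Markov chain, and a coupling. It also yields Harris recurrence of the underlying sampler and its convergence in total variation from every initial pattern. The same argument covers the two algorithms based on spatial birth-and-death processes. For completeness, the lattice Gibbs sampler is treated as well, under a necessary condition on its update function.

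*Keywords:* Coupling from the past; Exact simulation; Marked point process; Metropolis–Hastings algorithm

## 1. Introduction

Propp and Wilson (1996) discovered that a Markov chain on a finite set can be made to deliver an exact draw from its equilibrium, by starting it far enough in the past. Their proof is very short: a copy of the chain that starts in equilibrium is still in equilibrium at time zero, and there it coincides with all other copies.

For point processes there is no largest state from which to start. Kendall (1998) and Kendall and Møller (2000) replaced it by a random dominating process, both for the spatial birth-and-death dynamics of Preston (1977) and for Metropolis–Hastings dynamics of the kind introduced by Geyer and Møller (1994). Ferrari et al. (2002) developed the related clan of ancestors method.

Van Lieshout and Stoica (2006) carried these methods over to marked patterns. The principal result that they prove in full, in their Section 4.2, is the correctness of a new exact Metropolis–Hastings algorithm. They appeal to Kendall and Møller (2000, Theorem 2.1), which takes convergence of the target chain as a hypothesis. That convergence is derived from the theory of Markov chains on general state spaces (Meyn and Tweedie, 1993; Geyer, 1999), by verifying irreducibility, aperiodicity, smallness of certain sets and a drift inequality.

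The aim of this paper is to show that none of this theory is needed. The coupling that defines the algorithm already proves the convergence, once the dominating chain is allowed to start from an arbitrary pattern. When that chain becomes empty, so does every target chain inside it. Whether this happens depends only on a vector of counts, which is a countable Markov chain. Moreover, the dominating chain is itself a Metropolis–Hastings chain with acceptance probability one, so a single calculation gives the reversibility of both chains.

The ingredients are classical. The coupling inequality goes back to Doeblin (see Lindvall, 1992), and the sandwiching argument is that of Kendall and Møller (2000). The closest earlier arguments concern continuous time, where coupling and regeneration at the empty pattern are standard tools; see Lotwick and Silverman (1981), Møller (1989), Møller and Waagepetersen (2004, Appendix G) and Huber (2012, Section 2.1). What is offered here is their arrangement into a proof for the discrete time algorithm that invokes no renewal, ergodic or coupling from the past theorem. General criteria for exactness and for convergence are given by Huber (2017) and Forré (2026), respectively; we use neither.

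The paper is organised as follows. Section 2 fixes notation. The main theorem is stated and proved in Section 3. Section 4 applies the same proof to the birth-and-death algorithms, Section 5 deals with the Gibbs sampler, and Section 6 concludes.

## 2. Marked point processes

### 2.1. Definitions

Let $K\subset\mathbb R^d$ be compact, with Lebesgue measure $\nu(K)>0$. Let $\nu_M$ be a probability measure on a complete separable metric space $M$, and put $\kappa=\nu\times\nu_M$. A *pattern* is a finite subset of $K\times M$. Write $\Omega$ for the space of patterns and $\omega$ for the law of the Poisson process with intensity measure $\kappa$. For measurable $F\ge0$ we have the Mecke formula

$$
\int\sum_{\xi\in\mathbf y}F(\mathbf y\setminus\{\xi\},\xi)\,\omega(d\mathbf y)=\iint F(\mathbf x,\xi)\,\kappa(d\xi)\,\omega(d\mathbf x). \tag{1}
$$

It follows on expanding both sides by the number of points, since $n/n!=1/(n-1)!$.

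The target distribution $\pi$ has density $f$ with respect to $\omega$. Throughout, $f$ is *hereditary* and *locally stable*. Together, these conditions say that for some constant $0<\Lambda<\infty$,

$$
f(\mathbf y\cup\{\xi\})=\lambda(\xi;\mathbf y)f(\mathbf y),\qquad 0\le\lambda(\xi;\mathbf y)\le\Lambda\qquad(\xi\notin\mathbf y). \tag{2}
$$

Where $f(\mathbf y)=0$, the conditional intensity $\lambda$ may be given any measurable values in $[0,\Lambda]$. No attraction or repulsion is assumed.

### 2.2. Countable chains

We need the following textbook fact, and include its proof.

**Lemma 1.** *Let $R$ be an irreducible transition matrix on a countable set. Suppose it has an invariant probability distribution $\eta$, and let $o$ be a state with $\eta(o)>0$. Then the chain visits $o$ almost surely, from every initial state.*

**Proof.** Let $u(c)$ be the probability that the chain started at $c$ is never at $o$. Then $u(o)=0$, and $Ru=u$ away from $o$. The function $Ru-u$ has $\eta$-mean zero, so it vanishes at $o$ as well. Hence $\sum_cR^k(o,c)u(c)=u(o)=0$ for all $k$, and irreducibility gives $u\equiv0$. ∎

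## 3. Exact Metropolis–Hastings algorithm

### 3.1. Description

Partition $K$ into cells $K_1,\dots,K_{n_K}$ of volumes $\nu_i>0$. Call $E_i=K_i\times M$ a *strip*, and let $n_i(\mathbf y)$ be the number of points of $\mathbf y$ in $E_i$. Choose birth and death proposal probabilities $p_b^i$ and $p_d^i=1-p_b^i$ such that

$$
\Lambda\nu_i\le p_i:=p_b^i/p_d^i<1,\qquad i=1,\dots,n_K. \tag{3}
$$

By (2) and (3), the Hastings ratio for a birth,

$$
a(\mathbf y,\xi)=\frac{\nu_i\,\lambda(\xi;\mathbf y)}{p_i\,(1+n_i(\mathbf y))},\qquad \xi\in E_i,
$$

lies in $[0,1]$. The ratio for the reverse move is its reciprocal, so deaths are always accepted.

A *move* updates a dominating pattern $\mathbf x$ and, at the same time, every subpattern $\mathbf y\subseteq\mathbf x$. A strip $E_i$ is selected uniformly, and then one of two things happens.

- With probability $p_b^i$, draw $\xi$ from $\kappa|_{E_i}/\nu_i$ and an independent uniform variable $W$ on $(0,1)$. The dominating pattern receives $\xi$. A subpattern $\mathbf y$ receives $\xi$ if and only if $W\le a(\mathbf y,\xi)$.
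- With probability $p_d^i$, order the points of $\mathbf x\cap E_i$ uniformly at random. The dominating pattern and each subpattern lose their own first point in this order, if they have a point in $E_i$.

A death preserves any inclusion $\mathbf y\subseteq\mathbf y'$, because the first point of $\mathbf y'$ is either absent from $\mathbf y$ or also first in $\mathbf y$. Hence subpatterns remain inside the dominating pattern.

Write $Q$ for the transition kernel of the dominating pattern. By symmetry, the first point of $\mathbf y\cap E_i$ is uniformly distributed over that set. Thus a subpattern moves according to a kernel $P(\mathbf y,\cdot)$ that does not depend on $\mathbf x$. On $\{f>0\}$, this is the stripwise Metropolis–Hastings kernel.

Let $\mu$ be the following law on $\Omega$. The counts $n_i$ are independent and take the value $k\geq 0$ with probability $(1-p_i)p_i^k$. Given the counts, the points are independent, and those in $E_i$ have law $\kappa|_{E_i}/\nu_i$.

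Finally, choose measurable bounds such that

$$
\alpha_{\min}(U,L,\xi)\le a(\mathbf y,\xi)\le\alpha_{\max}(U,L,\xi)\qquad\text{for all }L\subseteq\mathbf y\subseteq U, \tag{4}
$$

with equality throughout when $L=U$. The minimum and maximum over $\mathbf y$ qualify, as do the looser bounds that van Lieshout and Stoica propose for attractive models. Their Algorithm 3 reads as follows in our notation.

**Algorithm 1.** Draw $D(0)$ from $\mu$ and set $T=1$.

1. Extend $D(0),D(-1),\dots,D(-T)$ as a Markov chain with kernel $Q$. To each new step $t\to t+1$, attach independently:
   - a uniform variable $W_t$, if $D(t+1)=D(t)\cup\{\xi\}$;
   - an ordering of $D(t)\cap E_i$, uniform among those beginning with $\xi$, if $D(t+1)=D(t)\setminus\{\xi\}$ with $\xi\in E_i$.
2. Start from $L=\emptyset$ and $U=D(-T)$ at time $-T$, and run forwards to time $0$.
   - At the birth of $\xi$, add it to $L$ if $W_t\le\alpha_{\min}(U,L,\xi)$ and to $U$ if $W_t\le\alpha_{\max}(U,L,\xi)$, both bounds being evaluated before the update.
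   - At a death, remove from each of $L$ and $U$ its first point in the attached ordering, if there is one.
   - If $D$ does not change, do nothing.
3. If $L=U$ at time $0$, return this pattern. Otherwise double $T$ and go to step 1, keeping all variables generated so far.

**Theorem 1.** *Assume (2) and (3).*

*(a) For every $\mathbf x\in\Omega$, $\sup_A|P^T(\mathbf x,A)-\pi(A)|\to0$ as $T\to\infty$, and the chain with kernel $P$ is Harris recurrent.*

*(b) With any bounds as in (4), Algorithm 1 stops almost surely, and its output has law $\pi$.*

### 3.2. Proof of correctness

**Lemma 2.** *The kernel $P$ is reversible with respect to $\pi$, and $Q$ is reversible with respect to $\mu$.*

**Proof.** Comparing geometric with Poisson counts shows that $\mu$ has $\omega$-density

$$
g(\mathbf x)\propto\prod_i n_i(\mathbf x)!\,(p_i/\nu_i)^{n_i(\mathbf x)} .
$$

Consider the chain that accepts births with probability $b$, started from $X_0$ with density $h$, where $(h,b)$ is either $(f,a)$ or $(g,1)$. Its kernel is $P$ or $Q$, respectively. In both cases, for $\xi\in E_i\setminus\mathbf x$,

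$$
h(\mathbf x)\,\frac{p_b^i}{\nu_i}\,b(\mathbf x,\xi)=h(\mathbf x\cup\{\xi\})\,\frac{p_d^i}{1+n_i(\mathbf x)} .
$$

Multiply by $F(\mathbf x,\mathbf x\cup\{\xi\})/n_K$, where $F\ge0$ is measurable. Integrate with respect to $\kappa(d\xi)\,\omega(d\mathbf x)$ over $\xi\in E_i$, and sum over $i$. The left side becomes $\mathbb E[F(X_0,X_1);\text{ a point is added}]$. By (1), the right side becomes $\mathbb E[F(X_1,X_0);\text{ a point is removed}]$. In the remaining case $X_1=X_0$. Hence $(X_0,X_1)$ and $(X_1,X_0)$ have the same law. ∎

**Proof of Theorem 1.**

*The dominating chain empties.* Let $u_T(\mathbf x)$ be the probability that the $Q$-chain started at $\mathbf x$ is non-empty at all times $0,\dots,T$. Its vector of strip counts is an irreducible Markov chain on $\mathbb N_0^{n_K}$. By Lemma 2, the product of the geometric laws is invariant for this chain. Lemma 1 therefore gives

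$$
u_T(\mathbf x)\to0\qquad\text{for every }\mathbf x\in\Omega. \tag{5}
$$

*Part (a).* Start the dominating chain at $\mathbf x$, and follow the two subpatterns that start at $\mathbf x$ and at $\emptyset$. Both are $P$-chains. Both are empty when the dominating chain is, and they agree from then on. Hence, for every measurable $A$,

$$
|P^T(\mathbf x,A)-P^T(\emptyset,A)|\le u_T(\mathbf x). \tag{6}
$$

Integrate over $\mathbf x$ with respect to $\pi$. Since $\pi P^T=\pi$,

$$
|\pi(A)-P^T(\emptyset,A)|\le\int u_T\,d\pi. \tag{7}
$$

By (5) and dominated convergence, both bounds tend to zero, which proves the convergence in (a).

The coupling also shows that the $P$-chain reaches $\emptyset$ almost surely from every state, and hence does so infinitely often. If $\pi(A)>0$, then $P^T(\emptyset,A)>0$ for some $T$ by (7), so $A$ too is visited infinitely often. This is Harris recurrence.

*Part (b).* Regard $D$ and the attached variables as given for all negative times. By (4) and the inclusion property of deaths, each run maintains $L\subseteq U\subseteq D$. For the same reasons, a subpattern that lies between $L$ and $U$ stays between them.

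By (5), the backward chain is almost surely empty at some time $-\tau$. In a run with $T\ge\tau$, we have $L=U=\emptyset$ at that time. They agree afterwards, because the bounds (4) coincide when $L=U$. So the algorithm stops, say at $T=T^*$ with output $Z$.

Let $Y^{-T}$ be the subpattern of $D$ that starts at $\emptyset$ at time $-T$ and is updated by the rules for a move, using the attached variables. If $T\ge T^*$, then $\emptyset\subseteq Y^{-T}(-T^*)\subseteq D(-T^*)$. Thus $Y^{-T}$ is caught between the bounds of the final run, and

$$
Y^{-T}(0)=Z\qquad\text{for all }T\ge T^*. \tag{8}
$$

Now fix $T$. By Lemma 2, $D(-T),\dots,D(0)$ is a $Q$-chain also when read forwards. Given such a path, the uniform variables and orderings of the forward moves are independent and uniform, except that each ordering begins with the point that dies. This is exactly how step 1 generates them. Hence $Y^{-T}(0)$ has law $P^T(\emptyset,\cdot)$. By (8) and (7),

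$$
\mathbb P(Z\in A)=\lim_{T\to\infty}P^T(\emptyset,A)=\pi(A).\qquad∎
$$

## 4. Perfect simulation using spatial birth-and-death processes

### 4.1. Description

In continuous time, points are born in the dominating process $D$ with intensity $\Lambda\kappa$ and have independent unit exponential lifetimes. Each birth carries an independent uniform variable $W$. A subpattern $\mathbf y$ receives the newborn point $\xi$ if $W\le\lambda(\xi;\mathbf y)/\Lambda$, and loses a point when that point dies in $D$. It is thus a birth-and-death process with birth intensity $\lambda(\xi;\mathbf y)\kappa(d\xi)$ and unit death rate.

In this section $P^T$ denotes the transition kernel of a subpattern over time $T$, and $\mu$ is the Poisson law with intensity measure $\Lambda\kappa$. The next two procedures are Algorithms 1 and 2 of van Lieshout and Stoica (2006).

**Algorithm 2 (coupling from the past).** Proceed as in Algorithm 1, using the present $D$, $\mu$ and death rule, and taking $a=\lambda/\Lambda$ in (4).

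For the second procedure, choose sets $B(\xi)\subseteq K\times M$, jointly measurably, such that

$$
\lambda(\xi;\mathbf y)=\lambda(\xi;\mathbf y\cap B(\xi))\qquad\text{whenever }f(\mathbf y)>0. \tag{9}
$$

One may take all marked points within the interaction range of $\xi$. One may also take only the points incompatible with $\xi$, that is, those whose addition to some pattern changes $\lambda(\xi;\cdot)$. In that case (9) follows by removing the other points one at a time.

**Algorithm 3 (clan of ancestors).** Draw $D(0)$ from $\mu$ and set $C=D(0)$.

1. Run $D$ backwards. On passing the birth time $t$ of a point $\xi\in C$, add $D(t-)\cap B(\xi)$ to $C$. Stop when the birth times of all points of $C$ have been passed.
2. Run a subpattern forwards from $\emptyset$, ignoring births of points outside $C$. Return its state at time $0$.

**Theorem 2.** *Assume (2), and for Algorithm 3 also (9). Then Algorithms 2 and 3 stop almost surely, and their outputs have law $\pi$.*

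### 4.2. Proof of correctness

We first establish the analogue of Lemma 2. The density of $\mu$ is $g(\mathbf x)\propto\Lambda^{|\mathbf x|}$. Both pairs $(h,b)=(f,\lambda)$ and $(g,\Lambda)$ satisfy $h(\mathbf x)\,b(\xi;\mathbf x)=h(\mathbf x\cup\{\xi\})$. Let $q$ be the jump rate kernel for birth rate $b$ and unit death rate. By (1), the measure $h(\mathbf x)\,\omega(d\mathbf x)\,q(\mathbf x,d\mathbf y)$ is symmetric.

Births occur at a bounded rate, so there are finitely many jumps in $[0,T]$. Paths with $k$ jumps, at times $0=t_0<t_1<\dots<t_k<t_{k+1}=T$, are distributed according to

$$
h(\mathbf x_0)\,\omega(d\mathbf x_0)\prod_{j=1}^kq(\mathbf x_{j-1},d\mathbf x_j)\,
\exp\Big(-\sum_{j=0}^kq(\mathbf x_j,\Omega)(t_{j+1}-t_j)\Big)\,dt_1\cdots dt_k .
$$

Applying the symmetry $k$ times shows that this measure is unchanged by time reversal. So both processes are reversible.

At integer times, the number of points of $D$ is an irreducible chain on $\mathbb N_0$ with an invariant Poisson law. Lemma 1 then gives (5). The arguments for (6)–(8) apply unchanged. They prove the claim for Algorithm 2, and show that $Y^{-T}(0)$ has law $P^T(\emptyset,\cdot)$, which converges to $\pi$.

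The backward sweep of Algorithm 3 ends at the latest when $D$ becomes empty. Take $-T$ earlier than the birth of every point of $C$. We claim that the process in step 2 equals $Y^{-T}\cap C$ at all times.

Both are empty initially, and deaths and births outside $C$ preserve the equality. At the birth of $\xi\in C$ at time $t$,

$$
Y^{-T}(t-)\cap B(\xi)\subseteq D(t-)\cap B(\xi)\subseteq C .
$$

So $Y^{-T}(t-)$ and $Y^{-T}(t-)\cap C$ agree on $B(\xi)$. Both have positive density, since $f(\emptyset)>0$, births with $\lambda=0$ are rejected, and $f$ is hereditary. By (9), they take the same decision on $\xi$, which proves the claim.

Since $Y^{-T}(0)\subseteq D(0)\subseteq C$, the output equals $Y^{-T}(0)$ for all large $T$. It therefore has law $\pi$. ∎

## 5. Gibbs sampler for marked point processes

The remaining algorithm of van Lieshout and Stoica (2006) samples a lattice approximation to $\pi$. Its state space is finite, and the argument is that of Propp and Wilson (1996) and Häggström and Nelander (1999). We include it only for completeness.

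Take any partition of $K$ into cells of volumes $\nu_i>0$, partition $M$ into $M_1,\dots,M_{n_M}$, and fix points $\xi_{ij}\in K_i\times M_j$. Put $S=\{0,\dots,n_M\}$. A vector $s\in S^{n_K}$ encodes the pattern $\mathbf y(s)=\{\xi_{is_i}:s_i\ne0\}$, and the target is

$$
\Pi(s)\propto f(\mathbf y(s))\prod_{i:\,s_i\neq0}\nu_i\,\nu_M(M_{s_i}).
$$

Let $\mathbf y_{-i}$ be the part of $\mathbf y(s)$ outside $E_i$. The conditional law of $s_i$ given the other coordinates assigns weight $1$ to $0$, and weight $\nu_i\nu_M(M_j)\lambda(\xi_{ij};\mathbf y_{-i})$ to $j\geq1$. We use these weights for null conditioning events too. Let $\psi(s,w,i)$ have this law when $w$ is uniform on $(0,1)$.

**Algorithm 4.** At time $-T$, set $\mathcal X_i=S$ for all $i$. At each step, draw a uniform strip $i$ and a uniform $w$, and replace $\mathcal X_i$ by $\{\psi(s,w,i):s\in\prod_l\mathcal X_l\}$. If all sets are singletons at time $0$, return their elements. Otherwise double $T$, keeping the variables already drawn.

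**Theorem 3.** *Assume (2), and suppose that some run of fixed length ends in singletons with positive probability. Then Algorithm 4 stops almost surely, and its output has law $\Pi$. The condition holds whenever there is a set $J\subseteq(0,1)$ of positive measure such that $\psi(s,w,i)=0$ for all $s$, $i$ and $w\in J$. Such a $\psi$ always exists.*

**Proof.** Disjoint time blocks of the given length are independent, so almost surely one of them turns the full sets into singletons. Smaller sets lead to smaller sets, and once all sets are singletons they remain so. Hence every run that starts before this block ends in singletons, and the algorithm stops at some $T^*$.

A Gibbs chain started at time $-T$ from an independent draw from $\Pi$ has law $\Pi$ at time $0$. If $T\ge T^*$, it stays within the sets of the final run, and so ends at the output. Letting $T\to\infty$ identifies the law of the output.

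If $J$ exists, then any $n_K$ consecutive steps that visit every strip with $w\in J$ reduce all sets to $\{0\}$. By (2), the value $0$ always has conditional probability at least $\delta=(1+\Lambda\max_i\nu_i)^{-1}$, so one can arrange that $J=(0,\delta)$. ∎

The condition on runs is clearly necessary for termination, and it is not automatic. With one cell and two equally likely values, the valid update that keeps $s$ for $w\le1/2$ and flips it otherwise never coalesces. The choice $J=(0,\delta)$ is the one made in Section 5.3 of van Lieshout and Stoica (2006).

## 6. Conclusion

The correctness of the exact Metropolis–Hastings algorithm has been reduced to a balance equation and to the fact that the strip counts of the dominating chain return to zero. Inequality (6) and its average (7) replace the analysis of irreducibility, aperiodicity, small sets and drift. Identity (8) replaces the appeal to a general theorem on dominated coupling from the past. The same steps apply to the birth-and-death algorithms.

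The proof waits for the whole dominating pattern to vanish, whereas the lower and upper processes may meet much sooner. It therefore has no bearing on the relative efficiency of the algorithms, for which we refer to the simulation study of van Lieshout and Stoica (2006).
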